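# On the Suboptimality of MMSE Envelope Estimation for Extended Short-Time Objective Intelligibility with I.I.D. Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** When frames are conditionally independent, the minimum mean-square error (MMSE) estimator of speech band amplitudes is known to be asymptotically optimal for envelope linear correlation (ELC), the unclipped form of short-time objective intelligibility (STOI). We determine how far this carries over to extended STOI (ESTOI). For i.i.d. frames and long segments, we derive the largest attainable ESTOI. For $J$ independent bands with bounded kurtosis, it is the root mean square of the per-band correlations, whereas every ELC-optimal estimator obtains their arithmetic mean, both up to $O(J^{-1/2})$. In the many-band limit the worst-case loss is exactly $1/4$. Moreover, over all i.i.d. models in which the MMSE estimator has non-negative ESTOI, the largest fraction of both long-segment optima that can be guaranteed at once is exactly $(\sqrt5-1)/2$. Finally, in a Gaussian envelope model with the standard 15 bands and 30 frames, the MMSE estimator has an ESTOI below $0.272$, while an explicit estimator with almost zero ELC exceeds $0.40$. All results concern envelopes before waveform resynthesis.

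## I. Introduction

Speech enhancement systems are often trained with a mean-square error (MSE) cost and then evaluated with an intelligibility estimator. Kolbæk, Tan and Jensen [1] gave this practice a theoretical basis. They approximated STOI [2] by ELC and derived the maximum mean ELC (MMELC) estimator. Under conditional independence across frames, they showed it to be asymptotically equivalent to the band-level version of the short-time spectral amplitude MMSE (STSA-MMSE) estimator [3].

A natural extension would be to ESTOI [4]. It uses the same envelopes and the same temporal normalization as ELC, and it has no clipping step to approximate. Its only additional operation is a normalization across bands.

The evidence we know of on this question is empirical. Naithani et al. [5] reported an average ESTOI gain of $0.03$ from replacing an MSE cost by an ESTOI cost, and [6] compared these and other costs for time-domain networks. Such experiments cannot separate a property of the criterion from the effects of network capacity and training. It is also known that intelligibility estimators can rank enhancement systems differently from listeners [7], and that a loud click can inflate the PESQ quality score [8].

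In this paper we show that the equivalence in [1] does not extend to ESTOI, even when its independence assumption holds exactly. For i.i.d. frames and long segments, we find the optimal ESTOI, the worst-case loss of the STSA-MMSE estimator for many independent bands of bounded kurtosis, and a sharp trade-off between ELC and ESTOI. The trade-off binds all estimators, whatever their training criterion. We then prove a gap at the standard ESTOI dimensions for Gaussian envelopes.

The mechanism is that temporal normalization amplifies an unreliable band of the MMSE output to the level of a reliable one. An estimator can prevent this by spending its energy where ESTOI hardly registers it, either in rare frames or in a modulation common to all bands. The first device resembles the click in [8]. Our upper bound on ESTOI is the normalized conditional mean argument of [1], applied across frequency.

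## II. ELC and Extended Short-Time Objective Intelligibility

For $v\in\mathbb R^d$, let $Hv=v-\frac1d\mathbf 1\mathbf 1^Tv$ and $e(v)=Hv/\|Hv\|$, with $e(v)=0$ if $Hv=0$.

A segment is a $J\times N$ matrix of envelope values, with $J\ge2$ bands and $N$ frames. Row normalization replaces each row $v$ by $\sqrt N e(v)$. Let $u(n)$ and $z(n)$ be the $n$th columns of the row-normalized clean and enhanced segments. The two scores are

$$d_{\rm ELC}=\frac1{JN}\sum_{n=1}^N u(n)^Tz(n),\tag{1}$$

$$d_{\rm ESTOI}=\frac1N\sum_{n=1}^N e(u(n))^Te(z(n)).\tag{2}$$

The standard values are $J=15$ and $N=30$, and an utterance is scored by averaging over overlapping segments. As in the theory of [1], we do not model voice activity detection or resynthesis. Adding a constant to a band changes neither score, so we allow estimators to have real-valued outputs.

## III. Signal Model

The clean and noisy frames $(A(n),R(n))$ are i.i.d. copies of a pair $(A,R)$. This implies the conditional independence across frames used in [1]. Each clean band amplitude $A_j$ has finite positive variance, and $U_j$ denotes $A_j$ standardized to zero mean and unit variance. Define

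$$M=\mathbb E[U\mid R],\qquad \rho_j=(\mathbb E M_j^2)^{1/2},\qquad G_j=M_j/\rho_j.\tag{3}$$

Thus $G_j$ is the standardized STSA-MMSE estimate, and $\rho_j\le1$ is its correlation with $A_j$. We assume throughout that $\rho_j>0$, and that $HU\ne0$ and $HG\ne0$ almost surely. We write

$$\bar\rho=\frac1J\sum_j\rho_j,\qquad \rho_{\rm rms}=\Big(\frac1J\sum_j\rho_j^2\Big)^{1/2}.$$

Our asymptotic examples use the *Gaussian STFT model* [3]. All short-time Fourier coefficients of speech and noise are independent circular Gaussians, with variances that are constant over time and within each band. The amplitudes $A_j$ and $R_j$ are the norms of the clean and noisy coefficient vectors in band $j$. For a band with signal-to-noise ratio (SNR) $\xi\in(0,\infty)$, put $w=\xi/(1+\xi)$. Up to scaling,

$$A_j=\|\sqrt w\,Y+\sqrt{1-w}\,W\|,\qquad R_j=\|Y\|,\tag{4}$$

where $Y$ and $W$ are independent standard complex Gaussian vectors.

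The posterior is a scaled noncentral chi distribution, so $G_j$ is a continuous, strictly increasing, unbounded function of $R_j$. The assumptions above hold and all moments are finite. The posterior variance is bounded, because $|A_j-\sqrt wR_j|\le\|W\|$. Finally, $\mathbb E[A_j\mid Y]$ is continuous in $w\in[0,1]$ in mean square, is constant at $w=0$, and equals $A_j$ at $w=1$. Hence any $\rho_j\in(0,1)$ can be obtained by choosing the SNR.

## IV. Maximum Mean ESTOI Estimation

An estimator is any function of the noisy frames and of independent randomness. A pair $(s,x)$ is *attainable* if some sequence of estimators has $\liminf\mathbb E d_{\rm ELC}\ge s$ and $\liminf\mathbb E d_{\rm ESTOI}\ge x$ as $N\to\infty$. By a diagonal argument, the attainable set is closed. Let $S^*$ and $X^*$ be the largest attainable values of $s$ and $x$.

We first reduce the problem to one frame. Call a random vector $Z\in\mathbb R^J$ *admissible* if it is conditionally independent of $A$ given $R$, and $\mathbb EZ_j=0$ and $\mathbb EZ_j^2\le1$ for all $j$. With $\alpha=\mathbb E[e(U)\mid R]$, define

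$$s(Z)=\tfrac1J\mathbb E[M^TZ],\qquad x(Z)=\mathbb E[\alpha^Te(Z)].\tag{5}$$

**Lemma 1.**

(i) For every sequence of estimators there are admissible $Z_N$ such that the expected scores equal $(s(Z_N),x(Z_N))+o(1)$.

(ii) For every admissible $Z$, the pair $(s(Z),x(Z))$ is attainable. The expected scores of the STSA-MMSE estimator converge to $(s(G),x(G))$.

The proof is in Appendix A. The estimators in part (ii) work frame by frame, so one output signal serves all overlapping segments. We write $X_{\rm MMSE}=x(G)$.

**Theorem 1.** In the model of Sec. III,

$$S^*=s(G)=\bar\rho,\qquad X^*=\mathbb E\|\alpha\|.\tag{6}$$

Every sequence of estimators whose expected ELC tends to $S^*$ has expected ESTOI tending to $X_{\rm MMSE}$. In the Gaussian STFT model, for every $J\ge2$, we have $X_{\rm MMSE}<X^*$ whenever the $\rho_j$ are not all equal.

The identity $S^*=s(G)$ is the conclusion of [1] in our setting. The second statement applies in particular to the MMELC estimator.

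*Proof.* For admissible $Z$,

$$s(Z)=\frac1J\sum_j\rho_j\mathbb E[G_jZ_j]\le\bar\rho-\frac1{2J}\sum_j\rho_j\mathbb E(Z_j-G_j)^2.\tag{7}$$

Hence $S^*=s(G)=\bar\rho$, and $s(Z_N)\to S^*$ forces $\mathbb E\|Z_N-G\|^2\to0$. Since $\|e(z)-e(g)\|\le\min(2,\,2\|z-g\|/\|Hg\|)$, it also forces $x(Z_N)\to x(G)$.

The Cauchy–Schwarz inequality gives $x(Z)\le\mathbb E\|\alpha\|$. To approach this bound, use an independent coin to define

$$Z_\delta=\begin{cases}\delta\,\alpha&\text{with probability }1-\delta,\\-(1-\delta)\,\mathbb E\alpha&\text{with probability }\delta.\end{cases}\tag{8}$$

This vector has zero mean and norm at most one, so it is admissible. Because $H\alpha=\alpha$, we have $x(Z_\delta)\ge(1-\delta)\mathbb E\|\alpha\|-\delta$. Letting $\delta\to0$ proves Eq. (6).

In the Gaussian STFT model, $G$ has full support on a product of half-lines. By Eq. (4) and dominated convergence, $\alpha=\alpha(G)$ is continuous there. If $X_{\rm MMSE}=X^*$, then $\alpha(g)^Te(g)=\|\alpha(g)\|$ at every interior point with $Hg\neq0$. Approaching $t\mathbf 1$ from two opposite zero-mean directions gives $\alpha(t\mathbf 1)=0$ for all large $t$.

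However, given $G=t\mathbf 1$, the vector $U$ has mean $t(\rho_1,\dots,\rho_J)$ and bounded covariance. Thus $\alpha(t\mathbf 1)\to e(\rho_1,\dots,\rho_J)$, which is nonzero unless all $\rho_j$ are equal. ∎

## V. Relation to STSA-MMSE Estimators

We next quantify the gap in Theorem 1.

**Theorem 2.** In addition to the assumptions of Sec. III, let the pairs $(A_j,R_j)$ be independent across bands, with $\mathbb EU_j^4\le\kappa$ and $\mathbb EG_j^4\le\kappa$. Put $\eta=\sqrt{(2\kappa+1)/J}$. Then

$$|X_{\rm MMSE}-\bar\rho|\le2\eta,\qquad|X^*-\rho_{\rm rms}|\le2\eta.\tag{9}$$

Consequently $X^*-X_{\rm MMSE}\le\frac14+4\eta$. For every $\varepsilon>0$ there is a Gaussian STFT model with $\eta<\varepsilon$ and $X^*-X_{\rm MMSE}>\frac14-\varepsilon$.

*Proof.* Appendix B shows that

$$\mathbb E\|e(V)-V/\sqrt J\|^2\le\eta^2\quad\text{for }V=U\text{ and }V=G,\tag{10}$$

and that, for every nonempty set $I$ of bands,

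$$\mathbb E\bigg(\frac{\|M_I\|}{\sqrt J}-\Big(\frac1J\sum_{j\in I}\rho_j^2\Big)^{1/2}\bigg)^2\le\eta^2.\tag{11}$$

In $X_{\rm MMSE}=\mathbb E[e(U)^Te(G)]$, replace the two factors in turn using Eq. (10). Each replacement costs at most $\eta$, and the result is $\mathbb E[U^TG]/J=\bar\rho$.

Conditional Jensen and Eq. (10) give $\mathbb E\|\alpha-M/\sqrt J\|\le\eta$. Together with Eq. (11) for the set of all bands, this proves the second bound in Eq. (9). Furthermore,

$$\rho_{\rm rms}-\bar\rho\le\sqrt{\bar\rho}-\bar\rho\le\tfrac14.$$

For sharpness, use single-bin bands, with $\rho_j=1-\delta$ in a quarter of them and $\rho_j=\delta$ in the rest. For fixed $\delta$, the constant $\kappa$ does not depend on $J$. Letting $J\to\infty$ and then $\delta\to0$ gives $X^*\to\frac12$ and $X_{\rm MMSE}\to\frac14$. ∎

In words, the loss is governed by how unevenly the noise affects the bands. In the extreme example, an estimator that is optimal for ELC obtains only half of the available ESTOI.

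## VI. Joint Optimization of ELC and ESTOI

One might hope that another criterion, such as a weighted sum of costs, gives nearly optimal values of both scores. The next result sets the limit on any such criterion.

**Theorem 3.**

(a) In every model of Sec. III and for every $t\in[0,1]$, the following pair is attainable:
$$\big(tS^*,\ (1-t^2)X^*+t^2X_{\rm MMSE}\big).$$

(b) For every $\varepsilon>0$ there is a Gaussian STFT model with $X_{\rm MMSE}>0$ in which every attainable pair with $s\ge0$ satisfies
$$(s/S^*)^2+x/X^*\le1+\varepsilon.$$

(c) There is a Gaussian STFT model in which every attainable pair satisfies
$$(S^*-s)+(X^*-x)>0.08.$$

By (a) and (b), the largest $t$ for which $(tS^*,tX^*)$ is attainable in every model with $X_{\rm MMSE}\ge0$ solves $t^2+t=1$. It is therefore $(\sqrt5-1)/2\approx0.618$.

The models in (b) and (c) have many bands, and those in (b) have small optimal scores. In (c), the optima are about $0.4$ and $0.5$, and every estimator misses one of them by more than $0.04$.

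### A. Achievability

The case $t=0$ follows from Eq. (8), because $s(\delta Z_\delta)\to0$ and $x(\delta Z_\delta)=x(Z_\delta)$. For $t>0$, use an independent coin to set $Z=(1-\delta)G/t$ with probability $t^2$, and $Z=\delta Z_\delta$ otherwise. Then $\mathbb EZ_j=0$ and $\mathbb EZ_j^2\le(1-\delta)^2+\delta^2\le1$. Since $e(\cdot)$ ignores positive scaling,

$$s(Z)=tS^*+O(\delta),\qquad x(Z)=t^2X_{\rm MMSE}+(1-t^2)x(Z_\delta).$$

Letting $\delta\to0$ proves (a). The loud frames serve ELC and the quiet frames serve ESTOI.

### B. Converse

Consider the Gaussian STFT model with single-bin bands, of which a fraction $f$ has $\rho_j=h$ and the rest have $\rho_j=r$. For fixed $f,h,r\in(0,1)$, we have $\eta\to0$ as $J\to\infty$. Appendix B proves the following reduction.

**Lemma 2.** For every admissible $Z$ there are random variables $a,b\ge0$ with $\mathbb Ea^2\le1$ and $\mathbb Eb^2\le1$ such that, with $0/0=0$,

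$$s(Z)\le\mathbb E[fha+(1-f)rb]+3\eta,\tag{12}$$

$$x(Z)\le\mathbb E\frac{fha+(1-f)rb}{\sqrt{fa^2+(1-f)b^2}}+4\eta.\tag{13}$$

To prove (b), fix a rational $\tau\in(0,\frac12]$ and set $f=\tau^4$, $h=\frac12$ and $r=\tau^3$. Let $q=\Pr(b>\tau)$. By Cauchy–Schwarz, $\mathbb Eb\le\sqrt q+\tau$, so

$$s(Z)\le\tau^3\big(\sqrt q+\tfrac32\tau\big)+3\eta.$$

In Eq. (13), the term containing $r$ is at most $\tau^3$. The term containing $h$ is always at most $\tau^2/2$, and on $\{b>\tau\}$ it is at most $\tau^3a$. Hence

$$x(Z)\le\tfrac12\tau^2(1-q+4\tau)+4\eta.$$

Theorems 1 and 2 give $S^*\ge\tau^3$, $X^*\ge\tau^2/2-2\eta$ and $X_{\rm MMSE}\ge\tau^3-2\eta$. For large $J$ we therefore have $X_{\rm MMSE}>0$ and, uniformly in $Z$,

$$s(Z)/S^*\le\sqrt q+2\tau,\qquad x(Z)/X^*\le1-q+5\tau.$$

Since $(\sqrt q+2\tau)^2+1-q+5\tau\le1+11\tau$, Lemma 1(i) proves (b).

### C. An Absolute Gap

To prove (c), take $f=\frac15$, $h=0.99$ and $r=h/4$. Then $S^*=0.4h$ and $\rho_{\rm rms}=0.5h$. After division by $h$, the integrands in Eqs. (12) and (13) are bounded by the arithmetic–geometric mean inequality:

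$$\frac{a+b}5\le\frac{7a^2+2b^2}{50}+\frac{(a+b)^2}{2(7a^2+2b^2)},$$

$$\frac{a+b}{\sqrt{5(a^2+4b^2)}}\le\frac15+\frac{(a+b)^2}{4(a^2+4b^2)}.$$

The final terms of these two lines sum to at most $45/104$, because

$$45(7a^2+2b^2)(a^2+4b^2)-26(a+b)^2(9a^2+10b^2)=(9a^2-26ab+10b^2)^2.$$

It follows that

$$s(Z)+x(Z)\le h\Big(\frac9{50}+\frac15+\frac{45}{104}\Big)+7\eta<0.813h+7\eta.$$

Since $S^*+X^*\ge0.9h-2\eta$, the total shortfall is at least $0.087h-9\eta$. This exceeds $0.08$ for large $J$, and Lemma 1(i) completes the proof of Theorem 3. ∎

## VII. An Example with 15 Bands and 30 Frames

The suboptimality of the STSA-MMSE estimator also occurs at the dimensions used in practice. We show this in the *Gaussian envelope model*. Here the pairs $(U_j(m),G_j(m))$ are independent over bands and frames, each is standard bivariate normal with correlation $\rho_j\in(0,1)$, and $G$ is observed.

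This model is the central limit approximation of Eq. (4) for bands with many bins, with $\rho_j=w$. By rotational symmetry, the conditional mean of a normalized clean row is a positive multiple of the normalized observed row. The MMELC and STSA-MMSE estimators therefore have identical scores at finite $N$.

For $1\le k<J$ and a large constant $L$, consider

$$\hat A_j(m)=\begin{cases}L(-1)^m+G_j(m),&j\le k,\\L(-1)^m,&j>k.\end{cases}\tag{14}$$

This estimator is deterministic and memoryless. It discards $J-k$ bands and buries the others under a common modulation.

**Theorem 4.** Consider the Gaussian envelope model with even $N\ge4$.

(a) The expected ESTOI of the STSA-MMSE estimator is at most $\bar\rho$.

(b) Suppose $\rho_1=\dots=\rho_k=\rho$, and define

$$\beta_d=\sqrt{\frac2d}\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)},\qquad\theta=1-\frac1{2J}-\frac3{2J^2},$$

$$\omega=\rho\sqrt{\frac{N-2}{N-1}},\qquad\lambda_0=\frac{\theta\beta_{N-1}\beta_J\sqrt J}{J-1}.$$

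As $L\to\infty$, the expected ELC of Eq. (14) tends to zero, and its expected ESTOI tends to a limit of at least

$$\sqrt k\left[\lambda_0\omega\theta\beta_k-\sqrt{\Big(\frac1{J-1}-\lambda_0^2\Big)\Big(1-\frac{J\theta^2\beta_k^2}{J-1}\Big)}\right].\tag{15}$$

The proof, in Appendix C, applies to every segment and hence to the average over overlapping segments.

Now let $J=15$, $N=30$ and $k=4$, with $\rho_j=0.99$ in four bands and $\rho_j=0.01$ in the other eleven. These values correspond to SNRs of about $\pm20$ dB. We have $\bar\rho=4.07/15<0.272$.

Furthermore, $\theta=0.96$, $\beta_4>0.9399$, $\beta_{15}>0.9834$ and $\beta_{29}>0.9914$. These give $\lambda_0>0.2589$ and $\theta\beta_4>0.9023$, while $\omega>0.9727$. Thus Eq. (15) exceeds $2(0.2272-0.0238)>0.40$.

| Estimator | Expected ELC | Expected ESTOI |
|---|---|---|
| STSA-MMSE and MMELC | largest possible | below $0.272$ |
| Eq. (14), large $L$ | arbitrarily close to $0$ | above $0.40$ |

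Negative Gaussian values play no role in the gap. If the clean amplitudes are $\max(0,C+U_j)$, the expected scores of the STSA-MMSE estimator and of Eq. (14) converge to their Gaussian-model values as $C\to\infty$, by bounded convergence. Both strict ESTOI inequalities thus persist for large $C$.

## VIII. Conclusion

The asymptotic optimality of MMSE envelope estimation for ELC does not survive the spectral normalization in ESTOI. For i.i.d. frames, long segments and many independent bands of bounded kurtosis, the worst-case loss is $1/4$. Changing the criterion cannot in general make both scores nearly optimal. Over i.i.d. models with $X_{\rm MMSE}\ge0$, the best simultaneous long-segment guarantee is the fraction $(\sqrt5-1)/2$.

Our estimators exploit the normalization in ESTOI. We do not claim that they help listeners, or that the networks in [5], [6] use the same mechanism. How much of the gain survives resynthesis on recorded speech remains open.

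## Appendix A: Reduction to a Single Frame

This appendix proves Lemma 1. Let $v\in\mathbb R^d$ have sample mean $\mu$, and put $\sigma=\|Hv\|/\sqrt d$. The orthogonal decomposition $v/\sqrt d=\mu\mathbf 1/\sqrt d+\sigma e(v)$ gives

$$\|e(v)-v/\sqrt d\|^2\le\mu^2+(1-\sigma)^2.\tag{16}$$

Let $V(1),\dots,V(N)$ be i.i.d. copies of a vector $V$ with standardized entries and $HV\ne0$ almost surely. Let $\bar V(n)$ be the row-normalized columns. Apply Eq. (16) to each row, and use $(1-\sigma)^2\le|1-\sigma^2|$, the $L^1$ law of large numbers and exchangeability. This yields

$$\mathbb E\|\bar V(n)-V(n)\|^2\to0,\qquad\mathbb E\|e(\bar V(n))-e(V(n))\|\to0.\tag{17}$$

The second limit follows from the first because $e$ is bounded and almost surely continuous at $V(n)$. Neither expectation depends on $n$.

For (i), draw $n$ uniformly and independently, and pair $Z_N=z(n)$ with $(A(n),R(n))$. Row normalization gives the moment conditions, and independence of the frames gives the conditional independence. By Eq. (17) with $V=U$, replacing $u(n)$ by $U(n)$ changes the expectations of Eqs. (1) and (2) by $o(1)$. Conditioning on $R(n)$ then gives Eq. (5).

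For (ii), suppose first that all $\mathbb EZ_j^2=1$ and that $HZ\ne0$ almost surely. Draw each output frame independently from the conditional law of $Z$ given $R=R(n)$. Eq. (17) for $V=U$ and $V=Z$ shows that the expected scores converge to $(s(Z),x(Z))$. The choice $Z=G$ covers the STSA-MMSE estimator.

For general $Z$, let $Z'$ equal $Z$ with probability $1-\delta$. Otherwise, let it be an independent zero-mean Gaussian vector with variances $[1-(1-\delta)\mathbb EZ_j^2]/\delta$. Then $Z'$ has standardized entries, and both of its scores are $1-\delta$ times those of $Z$.

Put $Z''=\sqrt{1-\epsilon^2}\,Z'+\epsilon\,\Xi$, where $\Xi$ is an independent standard Gaussian vector. The first case applies to $Z''$. As $\epsilon\to0$, its scores tend to those of $Z'$. Indeed, on $\{HZ'\neq0\}$ continuity applies, and on $\{HZ'=0\}$ we have $e(Z'')=e(\Xi)$, which contributes zero in expectation. Letting $\delta\to0$ and using closedness completes the proof. ∎

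## Appendix B: Concentration Across Bands

This appendix proves Eqs. (10) and (11) and Lemma 2.

For Eq. (10), apply Eq. (16) across bands and put $Q=\|V\|^2/J=\sigma^2+\mu^2$. Then $|1-\sigma|\le|1-Q|+|\mu|$. The expected squared error is therefore at most

$$3\mathbb E\mu^2+2\mathbb E(1-Q)^2\le\frac3J+\frac{2(\kappa-1)}J=\eta^2.$$

For Eq. (11), put $T=\sum_{j\in I}\rho_j^2=\mathbb E\|M_I\|^2$. Then

$$\mathbb E(\|M_I\|-\sqrt T)^2\le\frac{\operatorname{Var}\|M_I\|^2}T\le\frac{\kappa\sum_{j\in I}\rho_j^4}T\le\kappa\le J\eta^2.$$

For Lemma 2, let $I$ and $I'$ be the groups of bands with correlations $h$ and $r$. Let $P$ be the orthogonal projection onto vectors that are constant on each group, and write $y^\circ=y-Py$. For every vector $y$, Cauchy–Schwarz gives

$$\frac{M^Ty}{\sqrt J}\le h\sqrt f\,\|y_I^\circ\|+r\sqrt{1-f}\,\|y_{I'}^\circ\|+D\|y\|,\tag{18}$$

where

$$D=\frac{\|PM\|}{\sqrt J}+\Big|\frac{\|M_I\|}{\sqrt J}-h\sqrt f\Big|+\Big|\frac{\|M_{I'}\|}{\sqrt J}-r\sqrt{1-f}\Big|.$$

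Since $\mathbb E\|PM\|^2\le2$, Eq. (11) implies $(\mathbb ED^2)^{1/2}\le3\eta$.

Let $a$ and $b$ be the root mean squares of the entries of $Z^\circ$ in $I$ and $I'$. Admissibility gives $\mathbb Ea^2\le1$ and $\mathbb Eb^2\le1$. Taking $y=Z/\sqrt J$ in Eq. (18) proves Eq. (12).

For Eq. (13), take $y=e(Z)$. Because $P\mathbf 1=\mathbf 1$, we have $y^\circ=Z^\circ/\|HZ\|$ whenever $HZ\ne0$, and

$$\|HZ\|^2\ge\|Z^\circ\|^2=J\big(fa^2+(1-f)b^2\big).$$

Replacing $\alpha$ by $M/\sqrt J$ in $x(Z)$ costs one further $\eta$. ∎

## Appendix C: Bounds for Finite Segments

This appendix proves Theorem 4. Fix a column $n$, and let $U_j,G_j\in\mathbb R^N$ now denote rows of the segment.

*Part (a).* The argument is a Gaussian version of the symmetric orthogonal expansions used for maximal correlation in [9]. Let $F$ map a segment to $e(\cdot)$ of its $n$th row-normalized column. The column score is $\mathbb E[F(U)^TF(G)]$.

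Expand $F$ in orthonormal product Hermite polynomials, with vector coefficients $F_\nu$. For standard bivariate normals with correlation $\rho$, the orthonormal Hermite polynomials of degrees $i$ and $l$ have inner product $\rho^i$ if $i=l$ and zero otherwise [10, Ch. 11]. Let $d_j(\nu)$ be the degree in band $j$ and $d(\nu)$ the total degree. Since $F$ is odd, $F_0=0$. Hence

$$\mathbb E[F(U)^TF(G)]=\sum_{\nu\ne0}\|F_\nu\|^2\prod_j\rho_j^{d_j(\nu)}\le\sum_j\rho_j\sum_{\nu\ne0}\|F_\nu\|^2\frac{d_j(\nu)}{d(\nu)},$$

where we used $\prod_j\rho_j^{d_j}\le\prod_j\rho_j^{d_j/d}\le\sum_j\rho_jd_j/d$.

Permuting the bands only permutes the entries of $F$, so the inner sums are equal for all $j$. Their total is $\mathbb E\|F\|^2=1$. This proves (a).

*Part (b).* Let $c$ be the alternating sign vector of the segment. Since $N$ is even, $c\perp\mathbf 1$ and $\Pi=H-cc^T/N$ is an orthogonal projection. For fixed $g$,

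$$\sqrt N\,e(Lc+g)=c+\Pi g/L+O(L^{-2}).$$

Every normalized output row tends to $c$, so the expected ELC tends to zero by symmetry. Centering across bands removes $c$. Therefore $e(z(n))\to e(\zeta)$ almost surely, where

$$\zeta_j=\frac{(\Pi G_j)_n}{\sqrt{1-2/N}}\quad(j\le k),\qquad\zeta_j=0\quad(j>k).$$

The first $k$ entries of $\zeta$ are independent standard normals. With $u=u(n)$, it remains to bound $\mathbb E[e(u)^Te(\zeta)]$.

We first note that, if the law of $v\in\mathbb R^J$ is invariant under sign changes of its entries, then

$$\mathbb E\|Hv\|\ge\theta\,\mathbb E\|v\|.\tag{19}$$

Indeed, $\|Hv\|=\|v\|\sqrt{1-y}$ with $y=(\mathbf 1^Tv)^2/(J\|v\|^2)$. Given the magnitudes of the entries, $\mathbb Ey=1/J$ and $\mathbb Ey^2\le3/J^2$. Eq. (19) follows from $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[0,1]$.

Next, define the standard normals $\gamma_j=(HU_j)_n/\sqrt{1-1/N}$. We have $\gamma_j=u_jt_j$, where $t_j=\|HU_j\|/\sqrt{N-1}$ is independent of $u$, with $\mathbb Et_j=\beta_{N-1}$ and $\mathbb Et_j^2=1$. Conditional Jensen gives $\mathbb E\|u\|\ge\mathbb E\|\gamma\|=\beta_J\sqrt J$.

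By permutation symmetry and $\mathbf 1^Te(u)=0$, we have $\mathbb E[e(u)\gamma^T]=\lambda H$ for a scalar $\lambda$. Taking traces and using Eq. (19),

$$\lambda=\frac{\beta_{N-1}\,\mathbb E\|Hu\|}{J-1}\ge\lambda_0.$$

By the same symmetry, the residual $\Delta=e(u)-\lambda H\gamma$ satisfies

$$\mathbb E[\Delta\gamma^T]=0,\qquad\mathbb E[\Delta\Delta^T]=\Big(\frac1{J-1}-\lambda^2\Big)H.\tag{20}$$

For $j\le k$, the correlation of $\gamma_j$ and $\zeta_j$ is $\omega$, so $\mathbb E[\gamma\mid\zeta]=\omega\zeta$. Moreover, $\zeta_j-\omega\gamma_j$ is independent noise plus a linear function of the component of $HU_j$ orthogonal to the $n$th column of $H$. Reversing that component preserves its law and leaves $u$ and $\gamma$ unchanged. Hence $\mathbb E[\zeta_j\mid u,\gamma]=\omega\gamma_j$, and Eq. (20) gives $\mathbb E[\Delta\zeta^T]=0$. For any scalar $p$, it follows that

$$\mathbb E[e(u)^Te(\zeta)]=\lambda\omega\,\mathbb E\|H\zeta\|+\mathbb E\big[\Delta^T(e(\zeta)-pH\zeta)\big].\tag{21}$$

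The vector $e(\zeta)-pH\zeta$ lies in a fixed $k$-dimensional subspace of $\mathbf 1^\perp$. By Eq. (20), the projection of $\Delta$ onto this subspace has mean square at most $k(\frac1{J-1}-\lambda_0^2)$.

Finally, Eq. (19) gives $\mathbb E\|H\zeta\|\ge\theta\beta_k\sqrt k$, while $\mathbb E\|H\zeta\|^2=k(J-1)/J$. Therefore

$$\min_p\mathbb E\|e(\zeta)-pH\zeta\|^2=1-\frac{(\mathbb E\|H\zeta\|)^2}{\mathbb E\|H\zeta\|^2}\le1-\frac{J\theta^2\beta_k^2}{J-1}.$$

Applying Cauchy–Schwarz to the last term of Eq. (21) gives Eq. (15). ∎
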